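# Degree Determines Depth in Selective State-Space Models: A Converse to the Polynomial Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial degree has been used to show that selective state-space layers express functions that shallow linear attention cannot. We prove that degree also determines what a stack of selective layers can express, and at which depth. Take any recurrent network with a rational update, an $n$-dimensional state, and a padding token that leaves the initial state unchanged. Let $\Lambda(L)$ be the largest degree of its first $L$ outputs in a single token. Either $\Lambda$ grows exponentially, or $\Lambda(L)=\Theta(L^{d-1})$ for an integer $d\le n$. In the second case, $d$ is exactly the least number of selective layers, with dense transitions and rational gates, that compute the network at all lengths. Consequently, exact parallel evaluation takes either $O(\log L)$ or $\Omega(L)$ steps, and the parallelizable networks in this class are precisely the selective stacks.

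## 1 Introduction

Selective state-space models such as Mamba (Gu & Dao, 2023) keep each recurrence linear in its state and place the nonlinearities in gates and between layers. Each layer can then be evaluated by a parallel scan. This design raises two questions. Does it exclude other recurrences that are equally parallelizable? And when a recurrence can be written this way, how many layers does it need?

Cohen-Karlik et al. (2025) proposed measuring such models by polynomial degree. They observed that one polynomial selective layer reaches degree of order $L$, whereas each linear attention layer at most triples the degree. Arguments of this kind give necessary conditions: a function whose degree is too high is out of reach. They do not suggest that a recurrence of low degree has any hidden linear structure. We show that it does, and that the rate of degree growth counts the layers.

**Our contributions** concern rational recurrent networks that satisfy one mild assumption on the initial state. (i) Subexponential degree growth forces a network to be a stack of at most $n$ selective layers. (ii) The growth exponent of the degree in one token is then an integer, and the minimal depth is that integer plus one. (iii) Increasing the width with $L$ cannot reduce this depth, if the gate degrees and convolution windows stay bounded. (iv) A network that is not such a stack needs linear time on any number of arithmetic processors. The update need not be invertible, and the input may enter it in any rational way.

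## 2 Related Work

The closest predecessor is Sontag (1979). He showed that a finitely realizable polynomial response map of bounded degree in each input has a state-affine realization, which in current terms is one dense selective layer. Our theorem treats unbounded degree and rational updates, and identifies every further level of the hierarchy. Kung (1976) used degree to bound the parallel speedup of nonlinear scalar rational recurrences. We use his argument for the lower bound on parallel time.

Recent work studies specified architectures. Cirone et al. (2024) and Merrill et al. (2024) distinguish diagonal from dense transitions. Shakerinava et al. (2026) and Heo et al. (2026) relate the depth of diagonal or commuting models to solvable groups and Lie algebras. Merrill et al. (2026) show that linear RNNs have shallow circuits, while some nonlinear RNNs solve complete problems believed to need deeper ones. Our result is unconditional and classifies each network in the class, in the model of exact arithmetic.

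Degree growth is classified for a single birational map of a surface (Diller & Favre, 2001); see Cantat & Xie (2018) for lower bounds in higher dimension. Our tower of linear extensions is modeled on that of Furstenberg (1963). Our use of several trajectories driven by the same input follows Lie's superposition principle. The multiplicity estimates come from Nadel (1991), Campana (1992) and Ein et al. (1995).

## 3 Background

**Notations.** Tokens are $x_t\in\mathbb R^r$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms. Vectors are written over a common denominator. Two models compute the same outputs if these agree as rational functions, hence on almost every input.

**Rational RNNs.** A rational RNN has a fixed initial state $h_0\in\mathbb R^n$, $n\ge1$, and
$$h_t=f(h_{t-1},x_t),\qquad y_t=g(h_{t-1},x_t)\in\mathbb R .$$
Here $f,g$ are rational, and their denominators do not vanish identically along the trajectory. Its *token degree* is
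$$\Lambda(L)=\max\Big\{1,\ \max_{s\le t\le L}\deg_{x_s}y_t\Big\}.$$

**Selective layers.** A layer with inputs $z_t$ reads a window $w_t=(z_t,\dots,z_{t-T})$, as Mamba's short convolution does, and computes
$$s_t=\bar A(w_t)s_{t-1}+\bar B(w_t),\qquad z'_t=\bar C(s_t,w_t).$$
The maps $\bar A,\bar B,\bar C$ are rational, $\bar A$ may be dense, and $s_0$ is fixed. The first $T$ positions, where the window is incomplete, may use separate rational maps. A *stack* is a composition of $d\ge1$ layers.

## 4 Theoretical Results

Sec. 4.1 puts the network in geometric form. Sec. 4.2 proves the main theorem from four lemmas, and Sec. 4.3 derives its computational consequences. The longer proofs are in Appendix A.

### 4.1 Model Reduction

We call the network *accessible* if at least one of the following holds.

* **Start at rest:** $f(h_0,a)=h_0$ for some token $a$.
* **Full rank:** for some $\tau$, the Jacobian of $h_\tau$ in $(x_1,\dots,x_\tau)$ has rank $n$ somewhere.

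For example, every network with $h_0=0$ and $f(0,0)=0$ is accessible.

We work over $\mathbb C$, with irreducible varieties up to birational equivalence, and set $U=\mathbb C^r$. A *system* is a variety $X$ with a dominant rational update $f:X\times U\dashrightarrow X$. We write $f_{\mathbf x}$ for the update by a word $\mathbf x\in U^t$. A system is *controllable* if, from a general state, words of some fixed length reach a Zariski dense set.

An *extension* $X\to B$ is a dominant rational map of systems that commutes with the updates, has irreducible general fibres $X_b$, and whose general updates map fibres birationally to fibres. It is *linear* if $X$ is birational over $B$ to a subvariety of $B\times\mathbb P^{N-1}$ with update
$$(b,[s])\mapsto\big(f(b,x),[M(b,x)s]\big),$$
where $M$ is an invertible matrix of rational functions. Thus a linear extension is one selective layer whose gates read $B$. We write $M_{\mathbf x}$ for the product of these matrices along a word.

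For $\varphi\in\mathbb C(X)$, let $\deg_{X/B}\varphi$ be its degree on a general linear curve section of a general fibre, in a fixed projective embedding. It is $0$ if the fibres are points. Put
$$\delta^B_L(\varphi)=\max_{0\le t\le L}\deg_{X/B}(\varphi\circ f_{\mathbf x}),\qquad \mathbf x\in U^t\text{ general}.$$

**Lemma 1.** *Suppose the network is accessible and $\liminf_L L^{-1}\log\Lambda(L)=0$. There is an extension $\hat X\to B_0$ of controllable systems such that:*

1. *$B_0$ stores a fixed number of recent tokens, and the fibres have dimension at most $n$.*
2. *For all large $t$ there is a state $\hat h_t\in\hat X$, a dominant rational function of $x_1,\dots,x_t$, which follows the update. The output $y_{t+1}$ is a fixed rational function of $(\hat h_t,x_{t+1})$.*
3. *For some $L_0$, every $\varphi\in\mathbb C(\hat X)$ satisfies $\delta_L^{B_0}(\varphi)\le C_\varphi\Lambda(L+L_0)$.*

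A system $X$ is *intermediate* if $\hat X\to B_0$ factors into extensions $\hat X\to X\to B_0$. Constants in $\lesssim$ may depend on the systems, but never on $\varphi$ or $L$.

### 4.2 Expressivity

**Theorem 1.** *Every accessible rational RNN with an $n$-dimensional state satisfies exactly one of the following.*

1. *There is an integer $1\le d\le n$ with $\Lambda(L)=\Theta(L^{d-1})$. One stack of $d$ selective layers computes $y_t$ for all $t$, and no stack with fewer layers does.*
2. *There is $c>1$ with $\Lambda(L)\ge c^L$ for all large $L$. No stack computes the network.*

The first lemma is the usual degree count. Lemmas 3–5 supply its converse and are stated in the setting of Lemma 1.

**Lemma 2.** *A stack of $d$ layers, with windows at most $T$ and maps of degree at most $q$, has token degree at most $K^dL^{d-1}$, where $K=K(q,T)$. This holds at any width, even if the maps depend on the position.*

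*Proof.* Suppose the inputs of a layer have degree at most $D$ in $x_s$. Each matrix $\left(\begin{smallmatrix}\bar A&\bar B\\0&1\end{smallmatrix}\right)$ then has degree at most $2q(T+1)D$. The state is obtained from a product of at most $L$ such matrices, so the outputs have degree $O_{q,T}(LD)$. In the first layer at most $T+1$ factors involve $x_s$, so the factor $L$ is absent. ∎

**Lemma 3 (a layer can always be added).** *Every intermediate system $B\ne\hat X$ has an intermediate linear extension of larger dimension.*

**Lemma 4 (a necessary layer costs a factor $L$).** *Let $X\to B\to B'$ be linear extensions of intermediate systems. Suppose $B$ has maximal dimension among the intermediate linear extensions of $B'$. Then*
$$\delta_L^{B'}(\varphi)\gtrsim L\deg_{X/B}\varphi\qquad\text{for all }\varphi\in\mathbb C(X),\ L\ge1.$$

**Lemma 5 (passing to coefficients).** *Let $X\to B$ be linear, and fix finitely many extensions $B\to B'$. For each $\varphi\in\mathbb C(X)$, with $a=\deg_{X/B}\varphi$, there is $\psi\in\mathbb C(B)$ such that for each $B'$*
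$$\deg_{X/B'}\varphi\lesssim a+\deg_{B/B'}\psi,\qquad 
\delta^{B'}_L(\psi)\lesssim\delta^{B'}_L(\varphi)+a\max_{|\mathbf x|\le L}\deg_{B/B'}[M_{\mathbf x}].$$

The uniformity in $\varphi$ is essential, because we apply these lemmas to functions that depend on $L$.

*Proof of Theorem 1.* If $\liminf L^{-1}\log\Lambda(L)>0$, case 2 holds by Lemma 2. Otherwise apply Lemma 1. Choose successively $B_j$ of maximal dimension among the intermediate linear extensions of $B_{j-1}$. By Lemma 3 we reach $B_d=\hat X$ with $d\le n$. If $d=0$, the outputs depend on a fixed window and one layer suffices. Assume $d\ge1$.

**The stack.** Take $T$ large. At position $T$, layer $j$ computes homogeneous coordinates for its part of $\hat h_T$ from $x_1,\dots,x_T$. Afterwards it multiplies them by the matrix of $B_j\to B_{j-1}$. Each layer passes on its input together with its state, so the next layer's window contains the arguments of its matrix.

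The last layer recovers its previous state by inverting the matrix, and outputs $y_t$ by Lemma 1(2). For $t\le T$ it computes $y_t$ directly. Dominance ensures that all these rational maps are defined along the trajectory. Splitting real and imaginary parts gives a real stack. By Lemma 2, $\Lambda(L)=O(L^{d-1})$.

**The lower bound.** We prove by induction on $j$ that
$$\delta_L^{B_0}(\varphi)\gtrsim L^{j-1}\deg_{B_j/B_{j-1}}\varphi\qquad(\varphi\in\mathbb C(B_j)).\tag{1}$$
This is immediate for $j=1$, and for bounded $L$. Let $j\ge2$ and $a=\deg_{B_j/B_{j-1}}\varphi$.

Lemma 4 gives $\varphi'=\varphi\circ f_{\mathbf x}$, with $|\mathbf x|\le L$, such that $\deg_{B_j/B_{j-2}}\varphi'\gtrsim La$. Linear maps preserve degrees in fibres, so $\deg_{B_j/B_{j-1}}\varphi'=a$. Apply Lemma 5 to $\varphi'$. For large $L$, its first inequality gives $\deg_{B_{j-1}/B_{j-2}}\psi\gtrsim La$.

By the count in Lemma 2, a product of $\ell$ matrices of layer $j$ has degree $O(\ell^{j-1})$ over $B_0$. The induction hypothesis and the second inequality therefore give
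$$\ell^{j-2}La\ \lesssim\ \delta_\ell^{B_0}(\psi)\ \lesssim\ \delta_{L+\ell}^{B_0}(\varphi)+a\ell^{j-1}.$$
Take $\ell=\lfloor\eta L\rfloor$ with a small constant $\eta$. The last term is absorbed, which proves (1).

Now take $j=d$ and any $\varphi\notin\mathbb C(B_{d-1})$. Lemma 1(3) yields $\Lambda(L)=\Omega(L^{d-1})$. Lemma 2 then excludes stacks with fewer layers. ∎

### 4.3 Width and Parallel Time

**Theorem 2.** *Consider an accessible rational RNN.*

1. *In case 1 of Theorem 1, $y_1,\dots,y_L$ have arithmetic circuits of size $O(L)$ and depth $O(\log L)$, with fan-in-two gates $+,-,\times,\div$. In case 2, all such circuits have depth $\Omega(L)$, whatever their size.*
2. *Allow a different stack for each $L$, with arbitrary width and position-dependent maps, but bounded windows and map degrees. For large $L$, computing $y_1,\dots,y_L$ needs at least $d$ layers in case 1 and $\Omega(L/\log L)$ layers in case 2.*

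*Proof.* In case 1, evaluate each layer by a parallel scan (Blelloch, 1990). An arithmetic gate at most adds the degrees of its arguments, so every circuit has depth at least $\log_2\Lambda(L)$. Part 2 follows from Theorem 1 and Lemma 2. ∎

## 5 Examples

The following networks start at rest from the zero state.

| Recurrence | Output | $\Lambda(L)$ | Minimal depth |
|---|---|---|---|
| $h_t=x_th_{t-1}+x_t^2$ | $x_th_t$ | $3$ | $1$ |
| $h_t=(h_{t-1}+x_t)/(1+h_{t-1})$ | $h_t$ | $1$ | $1$ |
| $u_t=u_{t-1}/2+x_t,\ \ v_t=v_{t-1}+u_t/(1+u_t)$ | $v_t$ | $L$ | $2$ |
| $h_t=h_{t-1}^2+x_t$ | $h_t$ | $2^{L-1}$ | no stack |

The first row is the polynomial S6 channel of Cohen-Karlik et al. (2025).

The bound $d\le n$ is sharp. Start from $h_0=(1,\dots,1)$ and put
$$h^{(1)}_t=(1+x_t)h^{(1)}_{t-1},\qquad h^{(j)}_t=h^{(j-1)}_th^{(j)}_{t-1}.$$
Then $h^{(n)}_L$ has degree $\binom{L+n-2}{n-1}$ in $x_1$.

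## 6 Discussion

**Which degree matters.** The largest total degree of $y_1,\dots,y_L$ is within a factor $L$ of the token degree, so it also detects whether a stack exists. It does not determine the depth. The products $\prod_t(1+x_t)$ and $\prod_t(1+x_1+\dots+x_t)$ both have total degree $L$, but they need one and two layers respectively.

**Why linearity appears.** Run many copies of an indecomposable recurrence on the same input. If finitely many copies determine the others, the recurrence is governed by a finite-dimensional group. Subexponential growth then lets us write its action with matrices. Otherwise the input can steer arbitrarily many copies independently, and repeating this steering multiplies the degree at a fixed rate.

## 7 Conclusions

For accessible rational RNNs, selective stacks account for all exact parallelism, and token degree gives their optimal depth. The degree count is therefore sufficient as well as necessary. Appendix B discusses the scope of the result.

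## A Proofs

### A.1 Conventions and cited results

**Generic points.** The data in each argument are defined over a countable algebraically closed field $k\subset\mathbb C$, enlarged when necessary. A point is *generic* if it lies in no proper subvariety defined over $k$. Generic points are conjugate under $\operatorname{Aut}(\mathbb C/k)$.

**Reachable sets.** Let $O_t(h)$ be the closure of the states reached from a generic $h$ in $t$ steps. For generic $x$,
$$O_{t+1}(h)=O_t(f_x(h))\qquad\text{when }t\ge\dim X.\tag{2}$$
Indeed, both sides are irreducible and the left contains the right. Equality at one time propagates by applying another update, and until it occurs the dimension increases.

**Invariant fields.** A subfield $K\subset\mathbb C(X)$ is *invariant* if $\varphi\circ f\in K(x)$ for all $\varphi\in K$. Equivalently, $\varphi\circ f_x\in K$ for general $x$, because interpolation recovers the normalized coefficients of a rational function from its general values. The algebraic closure of an invariant field in $\mathbb C(X)$ is invariant.

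Intermediate systems correspond to the invariant fields containing $\mathbb C(B_0)$ that are algebraically closed in $\mathbb C(\hat X)$. Their fibre maps are birational because degrees of generically finite maps multiply.

**Degrees.** A *covering family* $\gamma$ is an irreducible family of irreducible curves through general points. We write $\deg_\gamma\varphi$ for the degree on its general member. If the curves lie in fibres of $X\to B$, Bézout's theorem gives $\deg_\gamma\varphi\lesssim\deg_{X/B}\varphi$. Hence a change of embedding, or pullback by a fixed dominant map over $B$, changes degrees by bounded factors. Degrees on curves are subadditive under arithmetic operations and can only drop under specialization.

A *class* is a nonnegative rational combination of pullbacks of hyperplane classes by rational maps. Classes are nef on a common resolution, where we compute intersections. The class of $\varphi:X\dashrightarrow\mathbb P^1$ is $D_\varphi$.

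Besides textbook facts on algebraic groups and intersection theory, we use the following.

* **(R1) Differentiation** (Ein et al., 1995; Lazarsfeld, 2004, Prop. 5.2.13, on the generic fibre). Let a smooth projective variety and a line bundle be defined over $k$. Let $\sigma\ne0$ be a complex section, and $C$ an irreducible curve through a generic point $p$. Some section $\sigma'$ is not identically zero on $C$ and satisfies $\operatorname{mult}_p\sigma'\ge\operatorname{mult}_p\sigma-\operatorname{mult}_C\sigma$.
* **(R2) Seshadri constants** (Roé & Ross, 2009). For a nef class $A$ in dimension $N$, put $\varepsilon(A;m)=\inf_C A\cdot C/\sum_i\operatorname{mult}_{p_i}C$, at $m$ very general points. Then $\varepsilon(A;m)\ge\varepsilon(A;1)\,\varepsilon(\mathcal O_{\mathbb P^N}(1);m)$. For $m=q^N$ the last factor is $1/q$. Also, an $e$-dimensional subvariety $Z$ through the points satisfies $A^e\cdot Z\ge m\,\varepsilon(A;m)^e$.
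* **(R3) Regularization** (Weil, 1955; see Cantat, 2014). A group of birational self-maps of bounded degree acts by automorphisms on a smooth projective model, and meets finitely many components of its automorphism group.
* **(R4) Families** (Regeta et al., 2024). In the Zariski topology of $\operatorname{Bir}(Y)$, images of algebraic families are constructible and obey the fibre-dimension formula. Their closures have bounded degree.
* **(R5) Abelian varieties** (Milne, 1986, §3). A rational map from a smooth variety to an abelian variety is regular. It is constant on affine space. On a product, it is a sum of maps from the factors.

### A.2 Proof of Lemma 1

Let $X_t$ be the closure of the states reached from $h_0$ at time $t$. If the network starts at rest, prefixing the token $a$ shows that $X_t\subset X_{t+1}$. These irreducible varieties stabilize at some $X=X_\tau\ni h_0$. Under the rank condition, take $X=\mathbb C^n$. In both cases $X$ is a system. The input Jacobian at time $\tau$ has rank $\dim X$ from $h_0$, hence from a general state of $X$. So $X$ is controllable.

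Let $y(h;\mathbf a)$ be the last output on the word $\mathbf a$ from the state $h$. These functions of $h$, for general words of all lengths, generate an invariant subfield of $\mathbb C(X)$. Finitely many of them generate it, say with $|\mathbf a|\le L_1$. Replace $X$ by this quotient system, which is controllable and determines the outputs.

Substituting $h=h_\tau(x_1,\dots,x_\tau)$ in $y(f_{\mathbf x}(h);\mathbf a)$ gives a specialization of an output of the network. Its degree in $x_1,\dots,x_\tau$ is at most $\tau\Lambda(\tau+|\mathbf x|+L_1)$. Any fixed covering family in $X$ lifts to one in $U^\tau$. By subadditivity, for each fixed $\varphi\in\mathbb C(X)$, the degree of $\varphi\circ f_{\mathbf x}$ on that family is $O(\Lambda(|\mathbf x|+L_0))$, where $L_0=\tau+L_1$.

For general $\mathbf x\in U^t$, the dimension of $f_{\mathbf x}(X)$ is nonincreasing in $t$. Let it equal $\rho\le n$ for all $t\ge\ell$. Put $B_0=U^\ell$, and let $\hat X$ be the closure of $\{(\mathbf x,f_{\mathbf x}(h))\}$ in $B_0\times X$. Its update shifts the window and applies $f$.

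The system $\hat X$ is controllable in $\tau+\ell$ steps. Its general fibre $\overline{f_{\mathbf x}(X)}$ is irreducible, and the fibre maps are dominant by the choice of $\ell$. Properties 1–3 follow, since window coordinates are constant on fibres.

Finally, suppose the fibre maps have topological degree $e$. A composition of $t$ of them has topological degree $e^t$, and Bézout's theorem gives $e^t=O(\Lambda(t+L_0)^\rho)$. Thus $e=1$. ∎

Since $\Lambda$ is monotone, property 3 rules out a lower bound $c^j$, with $c>1$, for the degrees of fixed functions along words of length $O(j)$. We use this below without further comment.

### A.3 Chains of curves and Lemma 5

**Lemma 6.** *Let $A$ be a class on $X$ defined over $k$. Let $\mathcal C$ be an $\operatorname{Aut}(\mathbb C/k)$-stable set of irreducible pointed curves $(C,p)$, with $p$ generic and $A\cdot C\le\kappa\operatorname{mult}_pC$. The functions constant on all these curves define a fibration. If its generic fibre $V$ has dimension $e\ge1$, then*
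$$A^e\cdot V\le(e\kappa)^e.$$

*Proof.* Start at a generic point $p_0$. Given $p_i$, let $V_i$ be the smallest subvariety over $\overline{k(p_0)}$ containing it. If some $(C_i,p_i)\in\mathcal C$ is not contained in $V_i$, choose $p_{i+1}$ on $C_i$, generic over all previous data. Then $V_{i+1}\supsetneq V_i$. The process stops at some $V=V_j$ with $j\le\dim V$.

Every curve of $\mathcal C$ pointed at a generic point $q$ of $V$ lies in $V$, and chains from $q$ stay among the generic points of $V$. An automorphism over $k$ that sends $p_0$ to $q$ therefore sends $V$ into $V$, and hence onto it. It follows that $V=V(p_0)$ is defined over $k(p_0)$, and that $V(q)=V$. Thus $p\mapsto V(p)$ is the fibration in the statement.

Work on a smooth model of $V$, over the algebraic closure of its field of definition. Each $p_i$ is generic there. Suppose $A^e\cdot V>(e\kappa)^e$. For large divisible $\nu$, counting conditions gives a nonzero section $\sigma$ of $\nu A$, defined over $\overline{k(p_0)}$, with multiplicity greater than $\nu e\kappa$ at $p_0$. Intersecting the section from (R1) with $C_i$ gives
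$$\operatorname{mult}_{p_i}\sigma-\operatorname{mult}_{p_{i+1}}\sigma\le\frac{\nu A\cdot C_i}{\operatorname{mult}_{p_i}C_i}\le\nu\kappa .$$
So $\sigma$ vanishes at $p_j$. This point is generic over the field of $\sigma$, a contradiction. ∎

Let $\gamma_1,\dots,\gamma_l$ be fixed covering families, and let $\mathbb C(X')$ be the field of functions constant on them. Then
$$\deg_{X/X'}\varphi\lesssim\sum_i\deg_{\gamma_i}\varphi.\tag{3}$$
To see this, call the sum $s$. If $s=0$, both sides vanish. Otherwise apply Lemma 6 to $A=D_\varphi+sH$, with $H$ a fixed very ample class. It gives $s^{e-1}\deg_{X/X'}\varphi\le A^e\cdot V\lesssim s^e$.

*Proof of Lemma 5.* Let the fibres $X_b\subset\mathbb P^{N-1}$ have dimension $e\ge1$; if $e=0$, take $\psi=\varphi$. Intersect a fibre with $e$ hyperplanes $u=(u_1,\dots,u_e)$ whose coefficients are indeterminates. Form $\prod_p(\theta-\varphi(p))$ over the intersection points. Clearing denominators and common factors gives a polynomial $P_\varphi(b;u,\theta)$.

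Its degree in each $u_i$ is $a$, since a general pencil of hyperplanes meets the $a$ solutions of $\varphi=\theta$ on the curve cut by the others. Let $\Psi_\varphi(b)$ be its projective coefficient vector. Let $\psi$ be a ratio of two general linear forms in $\Psi_\varphi$.

Let $C$ be a general linear curve section of a fibre of $B\to B'$. Let $\Gamma$ be the curve over $C$ cut out by general $u$. By Gauss's lemma over $\mathbb C(C)$, the degree of the coefficient vector of a polynomial equals the total degree of its roots. Thus
$$\deg_C\Psi_\varphi=\deg_\Gamma\varphi.$$
A function constant on the components of the curves $\Gamma$ and on the fibres of $X\to B$ belongs to $\mathbb C(B')$. So (3) gives the first inequality.

For the second, $P_\varphi(f_{\mathbf x}(b);u,\theta)$ is proportional to $P_{\varphi\circ f_{\mathbf x}}(b;uM_{\mathbf x}(b),\theta)$. Therefore
$$\deg_C(\Psi_\varphi\circ f_{\mathbf x})\le\deg_\Gamma(\varphi\circ f_{\mathbf x})+ea\deg_C[M_{\mathbf x}].\qquad∎$$

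### A.4 Extensions of finite type

For an extension $X\to B$ of intermediate systems, let $X_m$ be the system of $m$-tuples in a common fibre, driven by the same input. Call the extension of *finite type* if the dimensions of the reachable sets of $X_m$ are bounded independently of $m$ and $t$. Equivalently, the fibre maps out of a generic fibre form families of bounded dimension. The equivalence holds because enough generic points detect a finite-dimensional space of infinitesimal variations.

**Lemma 7.** *Let $X\to B$ be of finite type, with $X\neq B$.*

1. *Some intermediate system $X'\ne B$ between $X$ and $B$ is linear over $B$.*
2. *If $X$ is not linear over $B$, there is a covering family $\gamma$ in its fibres with $\delta_L^B(\varphi)\gtrsim L\deg_\gamma\varphi$ for all $\varphi$ and $L$.*

*Proof.* Fix a generic $b$ and put $Y=X_b$. Choose a dense open subset of $B\times U$ on which the update is defined at general points of the fibre and is birational between fibres. We use only words whose steps lie in this set.

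By controllability, such words lead from $b$ to a general point and back. A *loop* is the birational self-map of $Y$ given by a word from $b$ to $b$. Some irreducible family of loops moves a general point of $Y$ to a dense set: take words to a general $b_1$, followed by one fixed return word.

**Step 1: an algebraic group.** Choose an irreducible family $W$ of loops whose image in $\operatorname{Bir}(Y)$ has maximal dimension. For every irreducible family $W'$ of loops and every $w'\in W'$, maximality and (R4) give $\overline{w'W}=\overline{W'W}$.

Let $G$ be generated by all $w'^{-1}w''$ with $w',w''$ in a common irreducible family. Then $G$ stabilizes $\overline W$, so it has bounded degree. It is generated by irreducible families through the identity, so by (R3) it is a connected algebraic group. It has a dense orbit.

Every loop $w$ normalizes $G$, because $w^{-1}w'^{-1}w''w=(w'w)^{-1}(w''w)$. Replace $Y$ by the dense orbit. The group $\Sigma$ generated by the loops then acts on $Y$ by automorphisms.

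**Step 2: no abelian quotient.** Suppose $\pi$ is a nonconstant map from $Y$ to an abelian variety. Shrink $X\to B$ so that it is smooth. For a long general word $\mathbf x$, let $u_{\mathbf x}:Y\dashrightarrow X_{b(\mathbf x)}$ be its fibre map. By (R5), the map $\Theta(\mathbf x,y)=\pi(u_{\mathbf x}^{-1}y)$ is regular.

Sum $\Theta$ over the points of a fixed multisection of $X\to B$ above $b(\mathbf x)$. This is a rational map of $\mathbf x$, which ranges over affine space, so it is constant.

On a component of a general set $\{b(\mathbf x)=b_1\}$, (R5) gives $\Theta=\beta(y)+c(\mathbf x)$, with $\beta$ nonconstant. Constancy of the sum forces $c$ to be constant. Then $\beta(u_{\mathbf x}y)$ is independent of $\mathbf x$ on that component. This contradicts controllability, which makes these points $u_{\mathbf x}y$ dense in $X_{b_1}$.

Stabilizers in a faithful action are affine. Chevalley's structure theorem now shows that $G$ is linear.

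**Step 3: bounded quotients.** Let $\mathbb T$ be a maximal torus of $G$, let $\mathbb S$ be its maximal central torus, and let $\Sigma_{\mathbb T}$ be the normalizer of $\mathbb T$ in $\Sigma$. Conjugacy of maximal tori gives $\Sigma=G\Sigma_{\mathbb T}$.

Suppose $\mathbb S'\subset\mathbb S$ is a $\Sigma$-invariant subtorus, and $\Sigma_{\mathbb T}$ acts on $\mathbb T/\mathbb S'$ through a finite group. We claim that $\Sigma$ has bounded degree on $Y/\mathbb S'$.

Choose nilpotent elements $\xi_i$ spanning a complement of $\operatorname{Lie}\mathbb T$ in $\operatorname{Lie}G$. The points $t\prod_i\exp(s_i\xi_i)y_0$, with $t\in\mathbb T$, are dense in $Y$. An element $w\in\Sigma_{\mathbb T}$ that induces $\alpha\in\operatorname{Aut}G$ sends them to
$$\alpha(t)\prod_i\exp\big(s_i\,d\alpha(\xi_i)\big)\,w(y_0).$$
Nilpotent exponentials are polynomials of bounded degree, and modulo $\mathbb S'$ there are finitely many maps $\alpha|_{\mathbb T}$. This proves the claim.

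The hypothesis always holds for $\mathbb S'=\mathbb S$. Indeed, $\Sigma_{\mathbb T}$ permutes the weights of $\mathbb T$ on $\operatorname{Lie}G$, and these span the characters of $\mathbb T/\mathbb S$ over $\mathbb Q$.

**Step 4: bounded quotients give linear extensions.** Apply (R3) to such a quotient. By Step 2 its smooth projective model has $\operatorname{Pic}^0=0$. The sum of the finitely many translates of a very ample line bundle is therefore invariant. We obtain a map $\Phi$ from $Y$ to a projective space, birational onto its image from $Y/\mathbb S'$, on which all loops act linearly.

For a word $u$ from $b$ to a general $b_1$, transport $\Phi$ to $\Phi\circ u^{-1}$ on $X_{b_1}$. Two words give the same map up to a projective transformation, since $u^{-1}u'=(vu)^{-1}(vu')$ for a return word $v$. The transported linear systems are thus preserved by the update.

Choose $u$ algebraically in $b_1$, over a finite Galois extension of $\mathbb C(B)$. Form all products of one coordinate from each Galois conjugate of $\Phi\circ u^{-1}$. Their span is Galois stable, so it has a basis $s$ in $\mathbb C(X)$. On each general fibre this span is a power of the transported system, up to a common factor. Hence $s\circ f$ is proportional to $Ms$ for an invertible matrix $M$.

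Proportionality is a linear condition on $M$, so $M$ can be taken over $\mathbb C(B)(x)$. The image of $X$ under $(b,[s])$ is therefore a linear extension of $B$ with fibre $Y/\mathbb S'$. It is intermediate because orbits of $\mathbb S'$ are irreducible.

**Step 5: part 1.** The torus $\mathbb S$ acts freely on $Y$, since it is central in a faithful transitive group. Let a loop $w$ act on its cocharacters by $\alpha$. Then $w^j$ sends the curve $s\mapsto\lambda(s)y$ to a parametrized curve of degree $\gtrsim\|\alpha^j\lambda\|$. Subexponential growth bounds the spectral radius of $\alpha$ by $1$. By Kronecker's theorem, its eigenvalues are roots of unity.

If $Y/\mathbb S$ is not a point, Steps 3 and 4 finish the proof. Otherwise $G=\mathbb S$. Take a minimal nonzero invariant rational subspace of its characters. On it, the loops have bounded integer traces and span a semisimple algebra. The trace form is nondegenerate, so each loop is determined there by finitely many of these traces. Hence the loops act there through a finite group. Apply Steps 3 and 4 to the corresponding quotient torus.

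**Step 6: part 2.** If $X$ is not linear, Steps 3 and 4 with $\mathbb S'=1$ show that $\Sigma_{\mathbb T}$ has infinite image in the automorphisms of the cocharacter lattice of $\mathbb T$. This image is generated by the semigroup of elements $gw\in\Sigma_{\mathbb T}$, with $g\in G$ and $w$ a loop. Torsion subgroups of $\mathrm{GL}_m(\mathbb Z)$ are finite, so one such element acts by a matrix $\alpha$ of infinite order.

After taking a power, $\alpha$ is unipotent and is trivial on $\mathbb T/\mathbb S$. Choose $\lambda$ such that $\mu=(\alpha-1)\lambda$ is nonzero and fixed by $\alpha$. Then $\mu$ is central and $\alpha^j\lambda=\lambda+j\mu$. For generic $y$ we get
$$w^j(\lambda(s)y)=\mu(s^j)\,g_j\lambda(s)y',$$
with $g_j\in G$ and $y'$ generic.

Let $\gamma$ be the family of $\mu$-orbits, spread over $B$ by conjugating these data over $k$. Given $\varphi$, use a conjugate that is generic over its coefficients. This does not change any constant. The function
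$$R(s,t)=\varphi\big(\mu(t)g_j\lambda(s)y'\big)$$
has degree $a=\deg_\gamma\varphi$ in $t$, and degree $a'\lesssim\deg_{X/B}\varphi$ in $s$.

Substitute $t=cs^j$ in the numerator of $R-\theta$, for generic $c,\theta$. The result has highest exponent at least $ja$ and lowest exponent at most $a'$. Its nonzero roots avoid the finitely many indeterminacy points of $R$. Thus $R(s,cs^j)$ has degree at least $ja-a'$.

The constant $c$ can be absorbed in $y'$. Hence $ja\lesssim\delta^B_{j|w|}(\varphi)+\delta_0^B(\varphi)$, where $|w|$ is the length of the word. This proves part 2. ∎

### A.5 Proof of Lemma 3

Choose an intermediate $X$ of least dimension strictly above $B$, and let $e\ge1$ be the fibre dimension. No intermediate system lies strictly between them. By Lemma 7(1), it suffices to show that $X\to B$ has finite type. Suppose it does not.

**Step 1: every $X_m$ is controllable.** Call a function on some $X_m$ *autonomous* if its value at each later time is independent of the inputs. If $I$ is autonomous, so is $I\circ f$.

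Suppose some $X_m$ is not controllable. For large $t$, its reachable sets $O_t(h)$ are proper subvarieties whose union is dense. Their Chow coordinates give a nonconstant function of $h$, which is autonomous by (2). It is not a function on $B$, because $B$ is controllable. We may assume that it depends on the first point of the tuple.

At a generic $p\in X$, let $\mathcal D_p$ consist of the vectors tangent to the fibre that annihilate every $I(\cdot,p_2,\dots,p_m)$. Here $m$ is arbitrary, $I$ is autonomous, and the other points are general. The update sends $\mathcal D$ into $\mathcal D$. So the functions annihilated by $\mathcal D$ form an invariant field containing $\mathbb C(B)$, algebraically closed in $\mathbb C(X)$.

This field is larger than $\mathbb C(B)$: substitute general algebraic multisections for $p_2,\dots,p_m$ and take symmetric functions of the conjugates. By minimality it is $\mathbb C(X)$, so $\mathcal D=0$.

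Finitely many autonomous functions, using $m_1$ other points in total, therefore have independent differentials spanning the cotangent space of the fibre at $p$. Given the initial tuple, the images of those $m_1$ points determine the image of any further generic point up to finitely many choices. All reachable sets then have dimension at most $\dim X_{m_1}$. This is finite type, contrary to assumption.

For a class $A$ on $X$, write $v(A)=(A^e\cdot X_b)^{1/e}$. Write $\varepsilon(A)$ for its one-point Seshadri constant on a generic fibre.

**Step 2: steering increases volume.** For each integer $q\ge1$ there is a length $t_q$, independent of $A$, such that generic words of this length satisfy
$$v(A+f_{\mathbf x}^*A)\ge q\,\varepsilon(A).\tag{4}$$
Put $m=q^{2e}$. By controllability of $X_m$, the graph of $f_{\mathbf x}:X_b\dashrightarrow X_{b_1}$ passes through $m$ very general points of $X_b\times X_{b_1}$. The sum of the two pullbacks of $A$ to this product has Seshadri constant at least $\varepsilon(A)$, as one sees by projecting a curve to a factor. By (R2), its degree on the graph is at least $m(\varepsilon(A)/q)^e=(q\varepsilon(A))^e$. This is (4).

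**Step 3: from volume back to curves.** If $v(A)>0$, there are generic words $\mathbf w_1,\dots,\mathbf w_e$, each of length at most $e$, with
$$\varepsilon\Big(\sum_if_{\mathbf w_i}^*A\Big)\ge\frac{v(A)}{2e}.\tag{5}$$
Set $\kappa=v(A)/(2e)$. Consider all curves in fibres, pointed at a generic point, with $A\cdot C\le\kappa\operatorname{mult}_pC$. Lemma 6 shows that some $\varphi\notin\mathbb C(B)$ is constant on all of them.

Let $E_j$ be the algebraic closure in $\mathbb C(X)$ of the field generated by $\mathbb C(B)$ and the general translates $\varphi\circ f_{\mathbf w}$ with $|\mathbf w|\le j$. These fields increase in transcendence degree until they are invariant. By minimality, $E_e=\mathbb C(X)$. Choose words for which the $e$ functions $\varphi\circ f_{\mathbf w_i}$ are algebraically independent over $\mathbb C(B)$.

Suppose a curve through a generic point violates (5). The fibre maps are isomorphisms near that point, so each of its $e$ images is one of the curves considered above. Every $\varphi\circ f_{\mathbf w_i}$ is then constant on it. This is impossible, because these functions are local coordinates on the fibre at a generic point.

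**Step 4: iteration.** Take $q=8e^2$ and a very ample class $A_0$. Applying (4) and then (5) defines classes $A_j$ with
$$\varepsilon(A_j)\ge(4e)^j\varepsilon(A_0).$$
Each $A_j$ is a sum of $(2e)^j$ pullbacks of $A_0$ by generic words of length $O(j)$. One of these pullbacks has degree at least $2^j\varepsilon(A_0)$ on a general linear curve section of the fibre. This contradicts subexponential growth. ∎

### A.6 Proof of Lemma 4

Write $\delta_L=\delta_L^{B'}$, and use induction on $\dim X$. The case $X=B$ is trivial, so assume $X\ne B$. By Lemma 3, $B\neq B'$. By maximality, $X$ is not linear over $B'$.

We may assume that the fibres of $X\to B$ span $\mathbb P^{N-1}$. Since $B$ is linear over $B'$, updates preserve the family of linear curve sections of its fibres. Each factor of $M_{\mathbf x}$ has bounded degree on these curves. Therefore
$$\deg_{B/B'}[M_{\mathbf x}]\lesssim|\mathbf x|.\tag{6}$$

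Call a covering family $\gamma$ in the fibres of $X\to B'$ *good* if $\delta_L(\varphi)\gtrsim L\deg_\gamma\varphi$ for all $\varphi$ and $L$. If $X\to B'$ has finite type, Lemma 7(2) provides a good family. Steps 1–3 construct one when it does not.

**Step 1: freedom along a curve.** Define a system $R_m$ whose state consists of:

* a point $b'\in B'$, a linear curve section $C$ of $B_{b'}$, and points $c_1,\dots,c_m\in C$;
* an invertible projective matrix $g_0$, multiplied at each step by the matrix of $B\to B'$;
* matrices $g_1,\dots,g_m\in\mathrm{PGL}_N$, where $g_i$ is multiplied by $M(c_i,x)$.

The curve and points move with the update. We have $\dim R_m=O(m)$. By (2), the reachable dimension attains its final value $d_m$ in $O(m)$ steps.

We claim that $d_m$ is unbounded. Suppose $d_m\le N_0$ for all $m$. At a generic word of any length, consider the first-order variations that fix the final $b'$ and $g_0$. The corresponding functions $c\mapsto M_{\mathbf x}(c)^{-1}\dot M_{\mathbf x}(c)$ form a space $\mathcal V$ of $\mathfrak{pgl}_N$-valued rational functions on $B_{b'}$.

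The restriction of $\mathcal V$ to a generic $C$ has dimension at most $N_0$. In characteristic zero, a nonzero element of that restriction cannot vanish to order $N_0$ at a generic point. So an element of $\mathcal V$ vanishing to order $N_0$ at a generic $c$ vanishes on all generic curves through $c$, and is zero. This bounds $\dim\mathcal V$ independently of the length. Then $X\to B'$ has finite type, a contradiction.

**Step 2: a fixed family of subvarieties.** Take a generic initial state in $R_{m+1}$ and a generic word of length $t=\dim R_{m+1}$. Fix the endpoint in $R_m$. The possible final values of $g_{m+1}$ have a component $\Omega$ through the actual value $g$, of dimension $d_{m+1}-d_m$.

Forgetting some of the first $m$ points can only enlarge $\Omega$. Its dimension is therefore nonincreasing in $m$, and it is positive by Step 1. So for some $m_0$ and all $m\ge m_0$, the same $\Omega$ is obtained by keeping only the first $m_0$ points. By (2) applied to $R_{m_0+1}$, the resulting pointed variety $(\Omega,g)$ is a generic member of one family, independent of $m$ and $t$.

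For a generic point $z$ of the fibre over the final $c_{m+1}$, put $Z=\overline{\Omega g^{-1}z}$. The transformations in $\Omega g^{-1}$ preserve that fibre. They act faithfully on it because it is irreducible and spans $\mathbb P^{N-1}$. Thus $Z$ has dimension $e\ge1$.

The varieties $Z$ form a fixed family covering $X$, of some degree $\Delta$. Let $\gamma$ be their linear curve sections.

**Step 3: $\gamma$ is good.** Fix $\varphi$ with $a=\deg_\gamma\varphi>0$, and choose all data generically over its coefficients. Let $\Gamma$ be the normalization of a component of a general linear curve section of the part of $X$ over $C$. Choose the $c_i$ as images of generic points of $\Gamma$.

Let the word vary in the component, through the generic word, of the words with the same endpoint in $R_m$. These words all induce the same map on $B_{b'}$. The images of $\Gamma$ give sections $\Gamma_{\mathbf x}$ of $\Gamma\times\mathbb P^{N-1}\to\Gamma$. They sweep out an irreducible variety $\mathcal Z$ whose generic fibre is $Z$.

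All these sections pass through the same $m$ points. Those points map to generic points of $X$, so $\varphi$ is regular at them. The multiplicity of $\mathcal Z$ at each is at most $\Delta$, since every fibre of $\mathcal Z\to\Gamma$ has degree $\Delta$ as a cycle.

Let $H$ be the hyperplane class of $\mathbb P^{N-1}$ and $F$ the fibre class. For rational $\eta>0$, put $A=D_\varphi+\eta aH$. Then
$$v:=A^e\cdot Z\ge\eta^{e-1}a^e.$$
Choose a rational $\mu>0$ with $v/(4\Delta)\le\mu^e\le v/(3\Delta)$. We have
$$\big(A+\tfrac12m\mu F\big)^{e+1}\ge\tfrac12m\mu v>m\Delta\mu^{e+1}.$$
Compare asymptotic Riemann–Roch with the Hilbert–Samuel count at the $m$ points. For large divisible $\nu$, we obtain a nonzero section of $\nu(A+\frac12m\mu F)$ vanishing to order $\nu\mu$ at each of them.

A general $\Gamma_{\mathbf x}$ is not contained in its zero set. Hence $A\cdot\Gamma_{\mathbf x}\ge m\mu/2$. On the other hand, $D_\varphi\cdot\Gamma_{\mathbf x}\lesssim\delta_t(\varphi)$, and (6) gives $H\cdot\Gamma_{\mathbf x}\lesssim m$. Thus, for fixed $c_1,c_2>0$,
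$$\delta_t(\varphi)\ge ma\big(c_1\eta^{1-1/e}-c_2\eta\big).$$
A small constant $\eta$ makes the bracket positive. Since $t=O(m)$, the family $\gamma$ is good.

**Step 4: the remaining directions.** Let $E$ be the field of functions constant on all good families. It is algebraically closed in $\mathbb C(X)$, and it is proper because a good family exists. It contains $\mathbb C(B)$, since $\delta_L$ is bounded on each function there.

The images of a good family under general updates form a good family, because $\delta_L(\varphi\circ f_x)\le\delta_{L+1}(\varphi)$. So $E$ is invariant. Write $E=\mathbb C(X')$, where $X'$ is intermediate and $\dim X'<\dim X$. Finitely many good families define $E$, so (3) gives
$$\delta_L(\varphi)\gtrsim La,\qquad a:=\deg_{X/X'}\varphi.\tag{7}$$

The extension $X\to X'$ is linear with the same matrices $M$. The extension $X'\to B$ is also linear: represent a point of $X'$ by the Chow form of its fibre in $\mathbb P^{N-1}$, on which $M$ acts linearly.

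Apply Lemma 5 to $X\to X'$, obtaining $\psi\in\mathbb C(X')$. The induction hypothesis for $X'$, together with (6) and (7), gives
$$L\deg_{X/B}\varphi\ \lesssim\ La+L\deg_{X'/B}\psi\ \lesssim\ La+\delta_L(\psi)\ \lesssim\ La+\delta_L(\varphi)\ \lesssim\ \delta_L(\varphi).\qquad∎$$

## B Limitations

The results concern exact rational computation. They do not cover exponential gates, rounding or approximation. A contracting network of exponential degree may still be easy to approximate in parallel.

The constructed layers may have dense transitions and may use division, even when the original update is polynomial. We do not claim that diagonal Mamba layers suffice. The width is finite and independent of $L$, but we give no effective bound on it and make no claim about learning the weights.

Finally, without accessibility a network can store its first token and then iterate an arbitrary autonomous rational map. Our theorem does not classify such maps.
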